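# A Short Proof of the Convergence Rate and Oracle Property for Sparse Conditional Graphical Models

Claude

*Autonomous unpublished manuscript*

Li, Chun, and Zhao estimate a conditional Gaussian graphical model by applying the graphical lasso to a kernel estimate of the conditional covariance matrix. We give a short proof of their high-dimensional convergence rate. One orthogonal projection removes the predictors, and one exact matrix identity turns the optimality condition into an error bound. No Taylor expansion, Hessian bound, or localization argument is needed. The same identity gives their fixed-dimensional limit laws and the oracle property of the adaptive lasso. Read literally, the published rate theorem is false. We prove it under three conventions already present in the argument on which it relies, and we show by counterexamples that each is needed.

KEY WORDS: Adaptive lasso; Conditional precision matrix; Graphical lasso; Irrepresentable condition; Resolvent identity; Wishart distribution.

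## 1. INTRODUCTION

Penalized likelihood is a standard way to learn a Gaussian graphical model; see Yuan and Lin (2007) and Rothman et al. (2008). Li, Chun, and Zhao (2012; henceforth LCZ) extended it to networks whose nodes also respond to external predictors, as gene expressions respond to genetic markers.

Let $X\in\mathbb R^q$ be the predictor and $Y\in\mathbb R^p$ the response, with

$$Y\mid X\sim N(f(X),\Sigma),\qquad \Theta_0=\Sigma^{-1}. \tag{1}$$

The graph has edge set $E=\{(i,j):\theta_{0,ij}\ne0\}$, which consists of the $p$ diagonal pairs and $s$ others. LCZ first compute a reproducing kernel Hilbert space (RKHS) estimate $\hat\Sigma$ of $\Sigma$, and then a penalized estimate $\hat\Theta$ of $\Theta_0$. Our main target is their Theorem 6, which gives the lasso estimate the rate

$$\|\hat\Theta-\Theta_0\|_F=O_P(r_n),\qquad r_n=\{(p+s)\log p/n\}^{1/2}, \tag{2}$$

as $p$ grows with the sample size $n$. We also treat their two theorems on $\hat\Theta$ for fixed $p$, Theorems 4 and 5.

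LCZ prove (2) by splitting the regression error into three parts, bounding nine cross-product matrices, and then invoking the argument of Rothman et al. (2008) for the model without predictors. That argument expands $\log\det$ with an integral remainder, bounds a Kronecker-product Hessian, and traps the minimizer inside a sphere. Later treatments include Loh and Wainwright (2015), Sun et al. (2017), Janková and van de Geer (2018), Wainwright (2019, chap. 11), and Rigollet and Hütter (2023). The proofs of the rate known to us all establish curvature near $\Theta_0$ and then deal separately with the possibility that $\hat\Theta$ lies farther away.

Our proof has two steps. First, with probability tending to one, $n\hat\Sigma$ is exactly a Wishart matrix, so there are no cross products to bound. Second, the resolvent identity $\Sigma-\hat\Theta^{-1}=\Sigma(\hat\Theta-\Theta_0)\hat\Theta^{-1}$ holds wherever $\hat\Theta$ lies, and its inner product with $\hat\Theta-\Theta_0$ bounds the error directly. The only outside tools are the law of large numbers, the subgradient condition for a convex minimum, and the chi-squared tail bound.

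The ingredients have precedents. The Wishart law of regression residuals is classical (Anderson 2003, chap. 8). The closest earlier argument is that of Huang and Zhang (2011), who pair the optimality condition of a weighted lasso with the error and apply this to the graphical lasso, among other models. The resolvent identity serves here as an elementary substitute for an inequality for self-concordant functions (Nesterov 2004, Theorem 4.1.7). Lyu, Kolar, and Aragam (2026, Lemma D.1) use a related monotonicity argument to compare two graphical lasso solutions. Our contribution is the short route from these ingredients to the theorems, and the examples that mark their limits.

Two statements of LCZ cannot be proved as printed. Their Theorem 6 needs a uniform lower bound on the eigenvalues of $\Sigma$, a large enough constant in the penalty, and small $r_n$. All three are used by Rothman et al. (2008), and the theorem is false if any one is left out. Part 2 of their Theorem 4 holds if and only if an irrepresentable condition is met. Their Theorem 5 needs no change.

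Sections 2 and 3 carry out the two steps, and Section 4 completes the proof of (2). Section 5 treats fixed $p$, and Section 6 contains the counterexamples. Throughout, $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_\infty$ denote the spectral norm, the Frobenius norm, and the largest absolute entry.

## 2. THE DISTRIBUTION OF THE RKHS ESTIMATOR

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be an iid sample from (1). The law of $X$ and an integer $r\ge1$ are fixed, while $p$, $f$, and $\Sigma$ may vary with $n$. Let $U\in\mathbb R^d$ list the monomials in $X$ of degrees $1,\dots,r$. Let $D_U$ and $D_Y$ be the data matrices with rows $U_k^{\mathsf T}$ and $Y_k^{\mathsf T}$, and put

$$K=\{(1+X_k^{\mathsf T}X_l)^r\}_{k,l=1}^n,\qquad Q=I_n-n^{-1}\mathbf 1\mathbf 1^{\mathsf T}.$$

For $\epsilon_n\ge0$, let $P$ be the orthogonal projection onto the span of the eigenvectors of $QKQ$ with eigenvalues above $\epsilon_n$. The principal-component RKHS estimator of LCZ, their Equation (11), is

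$$\hat\Sigma=n^{-1}D_Y^{\mathsf T}(Q-P)D_Y. \tag{3}$$

**Lemma 1.** Suppose that

1. the components of $f$ are polynomials of degree at most $r$;
2. $\operatorname{var}(U)$ exists and is nonsingular;
3. $\epsilon_n=o(n)$.

Let $m=n-d-1$. There is an event, determined by $X_1,\dots,X_n$ and of probability tending to one, on which

$$n\hat\Sigma=\sum_{k=1}^m\xi_k\xi_k^{\mathsf T},$$

where $\xi_1,\dots,\xi_m$ are iid $N(0,\Sigma)$ given $X_1,\dots,X_n$.

*Proof.* By the multinomial theorem, $K=\mathbf 1\mathbf 1^{\mathsf T}+D_UCD_U^{\mathsf T}$ for a fixed positive diagonal matrix $C$. So $QKQ=GG^{\mathsf T}$ with $G=QD_UC^{1/2}$. By the law of large numbers, $n^{-1}G^{\mathsf T}G$ converges to the positive-definite matrix $C^{1/2}\operatorname{var}(U)C^{1/2}$. Hence, with probability tending to one, $QKQ$ has rank $d$ and all its nonzero eigenvalues exceed $\epsilon_n$.

On this event, $Q-P$ projects onto the orthogonal complement of the columns of $(\mathbf 1,D_U)$. Write $Q-P=RR^{\mathsf T}$, where $R$ depends only on the predictors and $R^{\mathsf T}R=I_m$. Let $\xi_k^{\mathsf T}$ be the rows of $R^{\mathsf T}D_Y$. Given the predictors, they are jointly normal, they have mean zero by condition 1, and $\operatorname{cov}(\xi_k,\xi_l)=(R^{\mathsf T}R)_{kl}\Sigma$. ∎

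## 3. AN INEQUALITY FOR THE PENALIZED ESTIMATORS

This section is deterministic. Let $\hat\Sigma$ be any positive-definite matrix, and let $w_{ij}=w_{ji}\ge0$ be weights with $w_{ii}=0$. Let $\hat\Theta$ minimize

$$-\log\det\Theta+\operatorname{tr}(\Theta\hat\Sigma)+\sum_{i,j}w_{ij}|\theta_{ij}|$$

over positive-definite matrices. For $i\ne j$, the lasso takes $w_{ij}=\lambda_n$. The adaptive lasso takes $w_{ij}=\lambda_n|\tilde\theta_{ij}|^{-\gamma}$, where $\gamma>0$ and $\tilde\Theta$ is a symmetric pilot estimate.

The objective is strictly convex with compact sublevel sets, so $\hat\Theta$ exists and is unique. It is characterized by the subgradient condition

$$\hat\Theta^{-1}=\hat\Sigma+Z,\qquad |z_{ij}|\le w_{ij},\qquad z_{ij}\hat\theta_{ij}=w_{ij}|\hat\theta_{ij}|. \tag{4}$$

With $\Delta=\hat\Theta-\Theta_0$, this gives

$$\Sigma\Delta\hat\Theta^{-1}=\Sigma-\hat\Theta^{-1}=\Sigma-\hat\Sigma-Z. \tag{5}$$

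**Lemma 2.** Let $F\supseteq E$ be a set of index pairs such that $|\hat\sigma_{ij}-\sigma_{ij}|\le w_{ij}$ for $(i,j)\notin F$. Put

$$b=\Big\{\sum_{(i,j)\in F}(|\hat\sigma_{ij}-\sigma_{ij}|+w_{ij})^2\Big\}^{1/2}.$$

Then $\|\Delta\|_F\le b\|\Theta_0\|\|\hat\Theta\|$. If $2b\|\Theta_0\|\le1$, then $\|\Delta\|_F\le2b\|\Theta_0\|^2$.

*Proof.* Taking the inner product of (5) with $\Delta$ gives the equality in

$$\frac{\|\Delta\|_F^2}{\|\Theta_0\|\|\hat\Theta\|}\le\|\Theta_0^{-1/2}\Delta\hat\Theta^{-1/2}\|_F^2=\sum_{i,j}\delta_{ij}(\sigma_{ij}-\hat\sigma_{ij}-z_{ij})\le b\|\Delta\|_F .$$

For the last inequality, note that outside $F$ we have $\delta_{ij}=\hat\theta_{ij}$, so $z_{ij}\delta_{ij}=w_{ij}|\delta_{ij}|$ and the summand is at most zero. On $F$, apply the Cauchy–Schwarz inequality. This proves the first claim. The second follows by substituting $\|\hat\Theta\|\le\|\Theta_0\|+\|\Delta\|_F$ into the first. ∎

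## 4. CONVERGENCE RATE WHEN THE DIMENSION GROWS

We can now prove the main theorem.

**Theorem 1.** Let $\hat\Theta$ be the lasso estimator based on (3). Assume the conditions of Lemma 1, and suppose that, for a constant $M$,

1. $\max_i\sigma_{ii}\le M$ and $\|\Theta_0\|\le M$;
2. $p\to\infty$ and $p=o(n)$;
3. $\lambda_n\ge6M(\log p/n)^{1/2}$.

Then, with probability tending to one,

$$\|\hat\Theta-\Theta_0\|_F\le2M\lambda_n\sqrt{p+s}\,\|\hat\Theta\|, \tag{6}$$

and

$$\|\hat\Theta-\Theta_0\|_F\le4M^2\lambda_n\sqrt{p+s}\qquad\text{whenever }4M\lambda_n\sqrt{p+s}\le1. \tag{7}$$

In particular, (2) holds if $\lambda_n=O\{(\log p/n)^{1/2}\}$ and $r_n\to0$.

The conditions of Lemma 1 are among the hypotheses of Theorem 6 of LCZ. That theorem also imposes exponential-moment conditions on $Y$ and on products involving $U$, of which we retain only the consequence that the $\sigma_{ii}$ are bounded. It further assumes

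$$p(p+s)^{1/2}(\log p)^{5/2}=o(n^{3/2}), \tag{8}$$

of which we retain only the consequence $p=o(n)$.

The three conventions mentioned in Section 1 are the uniform bound on $\|\Theta_0\|$, the constant in condition 3, and the proviso in (7). LCZ present (8) as a strengthening of the growth condition of Rothman et al. (2008), but it does not keep $r_n$ small. Examples 1–3 in Section 6 show that (2) can fail when any one of the three is omitted.

*Proof.* Condition on the predictors and work on the event of Lemma 1. For large $n$ we have $m\ge p$, so $\hat\Sigma$ is almost surely positive definite. We use the Chernoff bound

$$\mathbb P(|\chi_m^2/m-1|\ge t)\le2e^{-mt^2/8},\qquad 0<t<1$$

(Wainwright 2019, Example 2.11). In the identity $4\xi^i\xi^j=(\xi^i+\xi^j)^2-(\xi^i-\xi^j)^2$, the two normal variables on the right have variances summing to at most $4M$. A union bound therefore gives

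$$\mathbb P\big(\|(n/m)\hat\Sigma-\Sigma\|_\infty>Mt\big)\le4p^2e^{-mt^2/8}.$$

Take $t=5(\log p/n)^{1/2}$. For large $n$, the right side is at most $4/p$. So, with probability tending to one,

$$\|\hat\Sigma-\Sigma\|_\infty\le Mt+M(d+1)/n\le6M(\log p/n)^{1/2}. \tag{9}$$

This is at most $\lambda_n$. Lemma 2 now applies with $F=E$ and $b\le2\lambda_n\sqrt{p+s}$, and gives (6) and (7). ∎

## 5. LIMIT THEOREMS FOR FIXED DIMENSION

Lemma 2 and identity (5) also replace the epi-convergence arguments that LCZ use for fixed $p$. In this section the model (1) does not vary with $n$, and $\hat\Sigma$ is any symmetric estimator such that

$$\sqrt n(\hat\Sigma-\Sigma)\xrightarrow{\mathcal D}W. \tag{10}$$

Here $W$ is a centered normal matrix with the covariance of $\xi\xi^{\mathsf T}$, where $\xi\sim N(0,\Sigma)$. It has a density on the space $\mathbb S$ of symmetric matrices, because $\operatorname{var}(\xi^{\mathsf T}V\xi)>0$ for every nonzero $V\in\mathbb S$. By (10), $\hat\Sigma$ is positive definite with probability tending to one.

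The expansion assumed in Theorems 4 and 5 of LCZ implies (10). For the estimator (3), condition (10) also follows from Lemma 1 and the central limit theorem. Their ridge estimator replaces $P$ by $QKQ(QKQ+\epsilon_nI_n)^{-1}$. By the proof of Lemma 1, this changes $P$, and hence $\hat\Sigma$, by $O_P(\epsilon_n/n)$ in spectral norm. So (10) holds for it when $\epsilon_n=o(n^{1/2})$.

We need two observations. First, if $\Delta=O_P(n^{-1/2})$, then $\hat\Theta^{-1}\to\Sigma$ in probability, and (5) becomes

$$\Sigma(\sqrt n\Delta)\Sigma+W_n+\sqrt nZ=0,\qquad W_n=\sqrt n(\hat\Sigma-\Sigma)+o_P(1)\xrightarrow{\mathcal D}W. \tag{11}$$

Second, let $\mathbb S_E\subseteq\mathbb S$ consist of the matrices that vanish outside $E$, and $\mathbb S_E^\perp$ of those that vanish on $E$. Each $V\in\mathbb S$ has a unique decomposition, linear in $V$, of the form

$$V=\Sigma A(V)\Sigma+B(V),\qquad A(V)\in\mathbb S_E,\quad B(V)\in\mathbb S_E^\perp. \tag{12}$$

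Indeed, the dimensions match, and if $\Sigma A\Sigma+B=0$, then the inner product with $A$ gives $\|\Sigma^{1/2}A\Sigma^{1/2}\|_F=0$. The quadratic

$$L(D,V)=\operatorname{tr}(D\Sigma D\Sigma/2+DV)$$

is minimized over $D\in\mathbb S_E$ at $-A(V)$, since its gradient there is $B(V)\in\mathbb S_E^\perp$. Let $E_n=\{(i,j):\hat\theta_{ij}\ne0\}$.

### 5.1 The Adaptive Lasso

**Theorem 2.** Assume (10), and let $\hat\Theta$ be the adaptive lasso estimator. Suppose that

1. $n^{1/2}\lambda_n\to0$ and $n^{(1+\gamma)/2}\lambda_n\to\infty$;
2. $\tilde\Theta-\Theta_0=O_P(n^{-1/2})$, and $\tilde\theta_{ij}\ne0$ almost surely for $(i,j)\notin E$.

Then $\mathbb P(E_n=E)\to1$ and

$$\sqrt n(\hat\Theta-\Theta_0)\xrightarrow{\mathcal D}\operatorname{argmin}\{L(D,W):D\in\mathbb S_E\}.$$

This is Theorem 5 of LCZ. As in Zou (2006), we read the exact zeros off the subgradient condition.

*Proof.* In probability, $\sqrt n\,w_{ij}\to0$ on $E$, while outside $E$

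$$\sqrt n\,w_{ij}=n^{(1+\gamma)/2}\lambda_n|\sqrt n\,\tilde\theta_{ij}|^{-\gamma}\to\infty.$$

So Lemma 2 applies with $F=E$, with probability tending to one, and gives $\Delta=O_P(n^{-1/2})$. By (11), $\sqrt nZ=O_P(1)$. Hence, with probability tending to one, $|z_{ij}|<w_{ij}$ outside $E$, and (4) forces $\hat\theta_{ij}=0$ there. On $E$, the $\hat\theta_{ij}$ converge to nonzero limits. Thus $\mathbb P(E_n=E)\to1$.

When $E_n=E$, relations (11) and (12) give $\sqrt n\Delta=-A(W_n+\sqrt nZ)$. The map $A$ depends only on the entries in $E$, where $\sqrt n|z_{ij}|\le\sqrt n\,w_{ij}=o_P(1)$. Therefore $\sqrt n\Delta\xrightarrow{\mathcal D}-A(W)$. ∎

### 5.2 The Lasso

Let $S_0$ have entries $\operatorname{sign}(\theta_{0,ij})$ off the diagonal and zeros on it. For $\lambda_0>0$, let $T(V)$ be the minimizer over $D\in\mathbb S$ of

$$L(D,V)+\lambda_0\operatorname{tr}(S_0D)+\lambda_0\sum_{(i,j)\notin E}|d_{ij}|.$$

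This function is strongly convex and $V$ enters only through its linear term, so $T$ is Lipschitz.

**Theorem 3.** Assume (10), and let $\hat\Theta$ be the lasso estimator with $\sqrt n\lambda_n\to\lambda_0>0$. Then

1. $\sqrt n(\hat\Theta-\Theta_0)\xrightarrow{\mathcal D}T(W)$;
2. $\mathbb P(E_n=E)\to\pi(\lambda_0):=\mathbb P\{\|B(W)/\lambda_0+B(S_0)\|_\infty\le1\}$, and $0<\pi(\lambda_0)<1$ unless the graph is complete;
3. if $\|B(S_0)\|_\infty<1$, then $\pi(\lambda_0)\to1$ as $\lambda_0\to\infty$; otherwise $\pi(\lambda_0)\le1/2$ for every $\lambda_0$.

Parts 1 and 2 give parts 3 and 1 of Theorem 4 of LCZ. The remaining part of that theorem asserts that $\pi(\lambda_0)$ can always be brought near one. By part 3, this is true exactly when $\|B(S_0)\|_\infty<1$, an irrepresentable condition of the kind studied by Meinshausen (2008) and Ravikumar et al. (2011). Hejný et al. (2026) give related limit theorems for more general penalties.

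*Proof.* Lemma 2, with $F$ the set of all pairs, gives $\Delta=O_P(n^{-1/2})$. So we may work on the event that $\hat\Theta$ and $\Theta_0$ have the same signs on $E$. The equality $D=T(V)$ holds if and only if

$$\Sigma D\Sigma+V+\lambda_0(S_0+H)=0 \tag{13}$$

for some $H\in\mathbb S_E^\perp$ with $\|H\|_\infty\le1$ and $h_{ij}d_{ij}=|d_{ij}|$ outside $E$. Let $c_n=\lambda_0/(\sqrt n\lambda_n)\to1$. By (4), Equation (11) multiplied by $c_n$ has this form. Thus $c_n\sqrt n\Delta=T(c_nW_n)$, and part 1 follows by continuity.

By (12) and (13), $T(V)\in\mathbb S_E$ if and only if $\|B(V)/\lambda_0+B(S_0)\|_\infty\le1$. So $E_n=E$ exactly when $B(c_nW_n)$ lies in a fixed cube. If the graph is complete, then $B=0$ and parts 2 and 3 are trivial. Otherwise $B(W)$ is a nondegenerate normal vector in $\mathbb S_E^\perp$. The boundary of the cube then has probability zero, and the cube has probability strictly between zero and one. This proves part 2.

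The first claim of part 3 follows from $B(W)/\lambda_0\to0$. If instead $|B(S_0)_{ij}|\ge1$ for some pair, the event defining $\pi(\lambda_0)$ requires $B(W)_{ij}B(S_0)_{ij}\le0$, which has probability $1/2$. ∎

## 6. WHY THE PUBLISHED STATEMENTS NEED AMENDING

Nothing in this section is used in the preceding proofs. In Examples 1–3, $X$ is uniform on $[0,1]$ and independent of $Y\sim N(0,\Sigma)$, with $r=1$ and $\epsilon_n=0$. The penalty is $\lambda_n=a(\log p/n)^{1/2}$. In each case the variances are bounded and (8) holds, so the five numbered conditions of Theorem 6 of LCZ are met as printed.

*Example 1 (the proviso in (7)).* Let $p=3^k$, index the nodes by $x\in\{0,1,2\}^k$, and put

$$\Theta_0=2I_p+p^{-1/2}\{\cos(2\pi x^{\mathsf T}y/3)\}_{x,y}.$$

The second term is the real part of a unitary Fourier matrix, so the eigenvalues of $\Theta_0$ lie in $[1,3]$. No entry is zero, so $\sqrt{p+s}=p$. For each $x\ne0$, two thirds of the $y$ satisfy $x^{\mathsf T}y\not\equiv0\pmod 3$. Hence at least $2p(p-1)/3-p$ entries of $\Theta_0$ equal $-1/(2\sqrt p)$.

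Suppose that $p\to\infty$, $p=o(n)$, and $\lambda_np\ge12$. Let $N$ be the number of negative entries of $\hat\Theta$. Since $\mathbf 1^{\mathsf T}\hat\Sigma\mathbf 1$ is distributed as $(\mathbf 1^{\mathsf T}\Sigma\mathbf 1)\chi_m^2/n$, it is at most $2p$ with probability tending to one. On that event, (4) gives

$$0<\mathbf 1^{\mathsf T}\hat\Theta^{-1}\mathbf 1\le2p+\lambda_n(p^2-2N),$$

so $N\le7p^2/12$. For large $p$, at least $p^2/16$ of the negative entries of $\Theta_0$ therefore have nonnegative estimates. It follows that

$$\mathbb P\big(\|\hat\Theta-\Theta_0\|_F\ge\sqrt p/8\big)\to1.$$

Now fix any $a>0$, and let $p$ be the power of 3 in $[\sqrt n,3\sqrt n)$. Then (8) holds and $\lambda_np\to\infty$, but $r_n\le3\sqrt{\log p}$. So (2) fails. It fails even with $r_n$ bounded, if $p$ is of order $(n/\log n)^{1/2}$ with a large enough constant. With $M=3$, the proviso in (7) reads $\lambda_np\le1/12$, so it is sharp for this model up to a numerical factor.

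*Example 2 (the constant in the penalty).* Take $\Sigma=4I_p$ and $a=1$, so that $r_n=\sqrt p\,\lambda_n$. Let $N$ count the pairs $i<j$ with $|\hat\sigma_{ij}|>2\lambda_n$. For fixed $p$, the variables $\sqrt n\,\hat\sigma_{ij}/4$, $i<j$, converge jointly to independent standard normals. So $N$ converges in law to a binomial variable with $\binom p2$ trials and success probability

$$\mathbb P\big\{|N(0,1)|>\tfrac12\sqrt{\log p}\big\}=p^{-1/8+o(1)}.$$

If $p\to\infty$ slowly enough, then (8) holds, $r_n\to0$, and $\mathbb P(N\ge p^{3/2})\to1$. When $N\ge p^{3/2}$, relation (4) gives

$$\|\hat\Theta^{-1}-\Sigma\|_F\ge\sqrt N\lambda_n\ge p^{1/4}r_n.$$

But (2) and (5) would make the left side $O_P(r_n)$. So (2) fails.

*Example 3 (the bound on $\|\Theta_0\|$).* Take $p=\lfloor\sqrt n\rfloor$, $\Sigma=p^{-1}I_p$, and any $a>0$. Applying (9) to $p\hat\Sigma$ shows that $\|\hat\Sigma-\Sigma\|_\infty\le\lambda_n$ with probability tending to one. On that event the diagonal matrix with entries $1/\hat\sigma_{ii}$ satisfies (4), and so equals $\hat\Theta$. Thus $\sqrt n\,\delta_{11}/p\xrightarrow{\mathcal D}N(0,2)$, whereas $\sqrt n\,r_n/p\to0$. Again (2) fails.

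*Example 4 (the irrepresentable condition).* Take $p=3$ and $\sigma_{ij}=\rho^{|i-j|}$ with $1/2\le\rho<1$. Then $\theta_{0,13}=0$, while $\theta_{0,12}$ and $\theta_{0,23}$ are negative. Let $u=(1,-\rho,0)^{\mathsf T}$ and $v=(0,-\rho,1)^{\mathsf T}$. The vectors $\Sigma u$ and $\Sigma v$ are multiples of the first and third coordinate vectors, so (12) gives $B(V)_{13}=u^{\mathsf T}Vv$. In particular, $B(S_0)_{13}=2\rho\ge1$. By Theorem 3, the limiting probability that the lasso finds the graph is at most $1/2$ for every $\lambda_0$.
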